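\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}(A,\rho)}
\newcommand{\MM}{\mathcal{M}}
\allowdisplaybreaks

\begin{document}
\title{On Time-Uniform Confidence Intervals for the Tail Index and the Extreme Quantile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how long honest confidence intervals for the tail index must be if they are to hold at all sample sizes simultaneously. The data are i.i.d., the von Mises function lies within a known envelope $At^\rho$ of the tail index, and the confidence level exceeds one half.
First, we prove two lower bounds with exact constants. In the worst case the length reaches $2r_n$, where $r_n$ is an explicit multiple of $(n^{-1}\log\log n)^{\rho/(2\rho+1)}$. At a distribution strictly inside the envelope whose second-order term is $at^\rho$ up to a polynomially smaller remainder, the largest excursions of the length reach $(1+|a|/A)^{1/(2\rho+1)}r_n$.
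Second, we construct one sequence of intervals that is valid in finite samples and attains both bounds. At every distribution in the family with such an expansion, its length has the fixed-sample order $n^{-\rho/(2\rho+1)}$ in probability, with no iterated logarithm.
The results extend to quantiles that lie polynomially far beyond the optimal threshold.
\end{abstract}

\section{Introduction}

Consider an analyst who updates a confidence interval (CI) for the tail index $\xi>0$ as observations arrive, and who decides when to stop after seeing the intervals. The distribution function $F$ has a density $f$, and $\xi$ is the limit of the von Mises function $(1-F(x))/(xf(x))$ as $x\to\infty$. The analyst assumes that, at the $1-t$ quantile, this function is within $At^\rho$ of $\xi$, for given constants $A,\rho>0$.

Much is known when the sample size $n$ is fixed in advance. The optimal rate is $n^{-\rho/(2\rho+1)}$ \citep{hw84}, and \citet{drees01} gives fixed-length CIs of almost minimal length. \citet{sw22} bound the length of any uniformly valid, or honest, CI from below by the worst-case bias, in the manner of \citet{low97}. They construct honest CIs for the tail index and extreme quantiles by adding a bias bound to the interval around the estimator of \citet{hill75}. Their CIs also permit snooping over the number $k$ of order statistics. \citet{ck14} and \citet{zhou26} treat unknown $\rho$ under further restrictions, and \citet{ak18a,ak18b} study honesty and snooping in regression.

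Our analyst snoops over $n$ as well, and so needs a confidence sequence \citep{dr67,hrms21}. In parametric problems this costs an iterated logarithm \citep{farrell64}. The confidence sequences for quantiles of \citet{hr22} have order statistics as endpoints and do not extrapolate beyond the sample. Laws of the iterated logarithm are known for particular tail index estimators \citep[e.g.,][]{necir06}, but they do not say what other procedures can achieve. We know of no earlier optimality theory for honest confidence sequences for the tail index. This paper asks how far the uniformity obtained by \citet{sw22} can be extended in this direction, and at what cost in length.

We first prove lower bounds for all honest sequences of intervals with confidence level above one half. They are stated in terms of
\begin{equation}\label{eq:rn}
r_n(\xi,A)=A^{1/(2\rho+1)}\left(\frac{(\rho+1)(2\rho+1)\,\xi^2}{\rho^2}\cdot\frac{\log\log n}{n}\right)^{\rho/(2\rho+1)}.
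\end{equation}
For every such sequence there is one fixed distribution at which the length reaches $(2-o(1))r_n(\xi,A)$, with probability bounded away from zero, along a deterministic subsequence of sample sizes. Call a distribution regular if its von Mises function at the $1-t$ quantile is $\xi+at^\rho$ up to a polynomially smaller remainder. At every regular distribution strictly inside the envelope, the length reaches $(1-o(1))r_n(\xi,A+|a|)$ infinitely often with positive probability. At a Pareto distribution this is half of the worst-case value.

Second, we construct a sequence that is honest in finite samples and attains both constants. At every regular distribution in the family, its length is moreover of order $n^{-\rho/(2\rho+1)}$ in probability. Thus, at all of these distributions at once, unrestricted optional stopping leaves the usual order of the length unchanged, and the iterated logarithm appears only in rare excursions. The construction gives each candidate value of $\xi$ its own error budget, and spends part of that budget only when a pilot estimator disagrees with the value. Coverage does not depend on the quality of the pilot. We also show that, for any honest sequence, the constant in this order is unbounded over regular distributions.

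{\bf Organization:}
Section \ref{sec:setup} describes the model and the estimator. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:upper} gives the intervals that attain them. Section \ref{sec:quantile} treats extreme quantiles, and Section \ref{sec:summary} concludes. All proofs are in the Appendix.

\section{Setup, Notations, and Definitions}\label{sec:setup}
\subsection{The Non-parametric Family}

Let $Y_1,Y_2,\ldots$ be i.i.d.\ from $F$, and write $Q(t)=F^{-1}(1-t)$. The family $\FF$ consists of all $F$ with
\begin{equation*}
Q(t)=c\exp\left(\int_t^1\frac{g(s)}{s}ds\right),\qquad g=\xi+\eta>0,\qquad |\eta(t)|\le At^\rho\ \text{ on }(0,1],
\end{equation*}
for some $c>0$, $\xi>0$ and measurable $\eta$. This is the family of \citet{drees01} and \citet{sw22} with $c$ and $\xi$ left free. The constants $A$ and $\rho$ are known throughout. Put
\[
\kappa=\frac{2\rho}{2\rho+1},
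\]
so that the fixed-sample optimal $k$ is of order $n^\kappa$ and the optimal length is of order $n^{-\kappa/2}$.

A sequence of intervals $H_n=H_n(Y_1,\ldots,Y_n)$ is \emph{honest} at level $1-\beta$ if
\begin{equation}\label{eq:honest}
\PP_F\left(\xi\in H_n\text{ for all }n\ge1\right)\ge1-\beta\qquad\text{for all }F\in\FF.
\end{equation}
Coverage then holds at any data-dependent sample size. We write $|H_n|$ for the length, which is zero for an empty interval. Coverage is always required over the whole family. Some statements about length concern the regular members, defined as follows.

\begin{condition}\label{cond:reg}
For some $a\in[-A,A]$ and $\delta>0$, $\eta(t)=at^\rho+O(t^{\rho+\delta})$ as $t\to0$.
\end{condition}

The value $a=0$ is allowed, and neither $a$ nor $\delta$ is known. Examples are the Pareto distributions and the simulation design of \citet{sw22}. Further examples are the Burr, Fr\'echet and Student distributions conditioned to exceed a positive threshold, provided that $A$ is large enough and $\rho$ is at most their second-order exponent.

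For $h,D>0$ define
\begin{equation*}
K(h;\xi,D)=\frac1{2\xi^2}\int_0^\infty(h-Dt^\rho)_+^2dt=\frac{\rho^2\,h^{2+1/\rho}}{(\rho+1)(2\rho+1)\,\xi^2D^{1/\rho}}.
\end{equation*}
To first order, this is the Kullback--Leibler divergence caused by adding $(h-Dt^\rho)_+$ to $g$, which moves the tail index by $h$. The number $r_n(\xi,D)$ in \eqref{eq:rn} solves $nK(h;\xi,D)=\log\log n$.

\subsection{A Weighted Hill Estimator}\label{sec:est}

Take a block of $b$ observations with order statistics $Y_{b:1}\le\cdots\le Y_{b:b}$, and let $2\le k\le b$. We use a kernel estimator of \citet{cdm85},
\[
\hat\xi=\sum_{i=1}^{k-1}w_i\,i\log\frac{Y_{b:b-i+1}}{Y_{b:b-i}},\qquad w_i\propto1-(i/k)^\rho,\qquad\sum_{i=1}^{k-1}w_i=1.
\]
Write $Y_{b:b-i+1}=Q(U_i)$, where $U_1<\cdots<U_b$ are uniform order statistics. By R\'enyi's representation, the variables $E_i=i\log(U_{i+1}/U_i)$ are i.i.d.\ standard exponential. Set
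\[
G=\sum_iw_i(E_i-1),\qquad B=\sum_iw_i\,i\,\frac{U_{i+1}^\rho-U_i^\rho}{\rho}.
\]
The $i$-th log-spacing equals $\int_{U_i}^{U_{i+1}}g(s)s^{-1}ds$, so
\begin{equation}\label{eq:decomp}
|\hat\xi-\xi-\xi G|\le B\sup_{t\le U_k}t^{-\rho}|\eta(t)|\le AB.
\end{equation}
The laws of $G$ and $B$ depend only on $(b,k,\rho)$. Let $q(\alpha)$ and $v(\alpha)$ be the $1-\alpha/2$ quantiles of $|G|$ and $B$. By \eqref{eq:decomp}, the test that rejects the value $\theta>0$ when
\begin{equation}\label{eq:test}
|\hat\xi-\theta|>\theta\,q(\alpha)+A\,v(\alpha)
\end{equation}
rejects the true index with probability at most $\alpha$, for every $F\in\FF$.

\section{Asymptotic Impossibility}\label{sec:lower}

Our first main result applies to all honest sequences, however they are constructed.

\begin{theorem}[Impossibility]\label{thm:lower}
Let $\beta<1/2$, and let the intervals $H_n$ satisfy \eqref{eq:honest}.
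\begin{enumerate}
\item[(i)] There is an $F\in\FF$ such that, for every $\varepsilon>0$,
\[
\limsup_{n\to\infty}\PP_F\big(|H_n|\ge(2-\varepsilon)\,r_n(\xi,A)\big)\ge1-2\beta.
\]
\item[(ii)] If $F\in\FF$ satisfies Condition \ref{cond:reg} and $\sup_tt^{-\rho}|\eta(t)|<A$, then
\begin{align}
\PP_F\left(\limsup_{n\to\infty}\frac{|H_n|}{r_n(\xi,A+|a|)}\ge1\right)&\ge1-2\beta,\label{eq:path}\\
\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\PP_F\big(|H_n|\ge\varepsilon n^{-\kappa/2}\big)&\ge1-2\beta.\label{eq:fixed}
\end{align}
\item[(iii)] For all $M,\varepsilon>0$ there is an $F\in\FF$ with $\eta=0$ near zero such that
\[
\liminf_{n\to\infty}\PP_F\big(|H_n|\ge Mn^{-\kappa/2}\big)\ge1-2\beta-\varepsilon.
\]
\end{enumerate}
In (i) and (iii), $F$ can be chosen with $c=1$ and with $g$ uniformly as close as desired to any given $\xi_0>0$.
\end{theorem}

Inequality \eqref{eq:fixed} is the familiar fixed-sample bound, of the kind proved by \citet{hw84} and \citet{sw22}, and is included for comparison. The other statements use time-uniformity. In particular, \eqref{eq:path} shows that no constant inflation of a fixed-sample interval of length $O(n^{-\kappa/2})$ can satisfy \eqref{eq:honest}.

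The distribution in (i) is built one tail scale at a time. At the $i$-th scale, we ask whether the interval tends to be shorter than $2r_n$ under a Pareto continuation of the tail. If it does, we bend the tail toward a value that the interval omits. This produces a first coverage failure at that stage with probability at least of order $1/i$. First failures are disjoint events, so this cannot happen at all late stages. The constant is the value of an optimal recovery problem, as in the sup-norm theory of \citet{kor93} and \citet{donoho94}. Here the tail scales play the role of the spatial locations, and they all act on a single parameter.

\section{Time-Uniform Confidence Interval}\label{sec:upper}

We group the sample sizes into octaves $[2^j,2^{j+1})$, $j\ge1$, and proceed in three steps.

\emph{Pilot.} Let $m_j=\lceil2^j/j\rceil$ and $\tilde k_j=\lceil j^42^{j\kappa}\rceil$. Write $\hat\xi^H(m,k)=k^{-1}\sum_{i=1}^k\log(Y_{m:m-i+1}/Y_{m:m-k})$ for Hill's estimator from the first $m$ observations. The pilot is the jackknife combination \citep[cf.][]{gmn00}
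\[
\tilde\xi_j=\frac{2^\rho\,\hat\xi^H(m_j,\tilde k_j)-\hat\xi^H(m_j,2\tilde k_j)}{2^\rho-1}
\]
if $2\tilde k_j<m_j$, and $\tilde\xi_j=1$ otherwise.

\emph{Error budget.} For a candidate value $\theta>0$, measure its accumulated disagreement with the pilot by
\[
R_j(\theta)=\sum_{i=1}^j\min\big\{1,\,2^{i\kappa/2}|\theta-\tilde\xi_i|\big\},\qquad R_0(\theta)=0.
\]
With $\psi(x)=1/\log(e+x)$, the budget of $\theta$ in octave $j$ is
\begin{equation}\label{eq:budget}
\alpha_j(\theta)=\frac\beta2\big[\psi(j-1)-\psi(j)\big]+\frac\beta2\big[\psi(R_{j-1}(\theta))-\psi(R_j(\theta))\big].
\end{equation}
Both terms telescope, so $\sum_j\alpha_j(\theta)\le\beta$ for every $\theta$ and every sample path.

\emph{Snooping.} For integers $j,l\ge1$ and $0\le s<l$, test $(j,l,s)$ is carried out at time $n(j,l,s)=2^j+\lfloor s2^j/l\rfloor$. It applies \eqref{eq:test} to the observations with indices in $(m_j,n(j,l,s)]$, using
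\[
k=l\lceil2^{j\kappa}\rceil,\qquad\alpha=\frac{\alpha_j(\theta)}{l^2(l+1)}.
\]
The test is omitted if $k$ exceeds the block size. Let $H_n^*$ be the smallest closed interval containing all $\theta>0$ that no test has rejected by time $n$.

\begin{theorem}[Attainability]\label{thm:upper}
For every $\beta\in(0,1)$, the sequence $H_n^*$ satisfies \eqref{eq:honest}. Moreover, the following hold for every $F\in\FF$.
\begin{enumerate}
\item[(i)] $\limsup_n|H_n^*|/r_n(\xi,A)\le2$ almost surely.
\item[(ii)] Under Condition \ref{cond:reg}, $\limsup_n|H_n^*|/r_n(\xi,A+|a|)\le1$ almost surely.
\item[(iii)] Under Condition \ref{cond:reg}, $|H_n^*|=O_{\PP_F}(n^{-\kappa/2})$.
\end{enumerate}
\end{theorem}

For $\beta<1/2$, Theorem \ref{thm:lower} shows that the constant in (i) is the best possible. At distributions strictly inside the envelope, so are the constant in (ii) and the order in (iii). By Theorem \ref{thm:lower}(iii), the constant implicit in (iii) must depend on $F$, even among distributions with exactly Pareto tails and nearly equal indices.

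Part (iii) has a simple explanation. At a regular distribution, the pilot converges faster than any honest interval can shrink. A false value $\xi+h$ therefore agrees with the pilot until $n^{-\kappa/2}$ falls to about $|h|$. By then it has used only a bounded amount of $R_j$, however small $h$ is, and it can be tested at a level that does not vanish. At an irregular distribution the pilot may disagree with the true value in every octave, and the levels then decrease fast enough to preserve coverage. Error spending is due to \citet{ld83}, and levels that depend on earlier data are used in online testing \citep{tr21}. Directing an interval at a guessed value goes back to \citet{pratt61}. The intersection of bias-aware intervals over $k$ follows \citet{sw22}.

As an illustration, let $\rho=1$, so that $r_n(\xi,A)=(6A\xi^2n^{-1}\log\log n)^{1/3}$. A bias-aware Hill interval with critical value $\sqrt{2\log\log n}$ has half-length about $\xi\sqrt{2k^{-1}\log\log n}+Ak/(2n)$. The minimum over $k$ is $(9/8)^{1/3}r_n\approx1.04\,r_n$. This is only four percent above the worst-case bound. At each regular distribution, however, its ratio to $|H_n^*|$ diverges in probability.

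\section{Extreme Quantiles}\label{sec:quantile}

We next construct intervals for $Q(p)$ that hold for all $n$ and all $p$ at once. Let $k_n=\lceil n^\kappa\rceil$. Let $[u_n^-,u_n^+]$ be the equal-tailed interval of probability $1-\beta/(2n(n+1))$ for the $\mathrm{Beta}(k_n,n-k_n+1)$ distribution. Compute $H_n^*$ with $\beta/2$ in place of $\beta$, and extrapolate as in \citet{weissman78}:
\[
I_n^*(p)=\left\{Y_{n:n-k_n+1}\Big(\frac up\Big)^\theta e^z:\ \theta\in H_n^*,\ u\in[u_n^-,u_n^+],\ |z|\le\frac A\rho\max\{u_n^+,p\}^\rho\right\}.
\]
We evaluate length along deterministic levels $p_n\in(0,1)$ that satisfy the following condition, which puts no lower bound on $p_n$.

\begin{condition}\label{cond:p}
$np_n=O(n^{\kappa'})$ for some $\kappa'<\kappa$.
\end{condition}

Let $d_n=\max\{1,\log(n^{\kappa-1}/p_n)\}$. The normalized length of an interval $I\subset(0,\infty)$ is $|\log I|/d_n$, where $\log I$ is the image of $I$ under the logarithm.

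\begin{theorem}[Extreme Quantiles]\label{thm:quantile}
For every $\beta\in(0,1)$ and $F\in\FF$,
\[
\PP_F\big(Q(p)\in I_n^*(p)\text{ for all }n\ge1\text{ and }p\in(0,1)\big)\ge1-\beta.
\]
Under Condition \ref{cond:p}, statements (i)--(iii) of Theorem \ref{thm:upper} hold with $|\log I_n^*(p_n)|/d_n$ in place of $|H_n^*|$. Conversely, assume Condition \ref{cond:p} and $\beta<1/2$. If intervals $I_n\subset(0,\infty)$ satisfy $\PP_F(Q(p_n)\in I_n\text{ for all }n)\ge1-\beta$ for all $F\in\FF$, then the conclusions of Theorem \ref{thm:lower} hold with $|\log I_n|/d_n$ in place of $|H_n|$.
\end{theorem}

\section{Summary}\label{sec:summary}

With i.i.d.\ data and a known envelope, honest inference on the tail index and extreme quantiles can be made valid at all sample sizes at once. For confidence levels above one half, we found the exact worst-case length. We also found the exact size of the largest excursions at regular distributions strictly inside the envelope. One procedure attains both, and at every regular distribution it keeps the fixed-sample order of length in probability. Its coverage holds in finite samples, while its optimality is asymptotic. We have not tuned its union bounds for moderate sample sizes.

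\appendix
\section{Proofs}

We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ is bounded away from zero and infinity. The letter $C$ denotes non-random constants that may change from line to line.

\subsection{Proof of Theorem \ref{thm:lower}}

Distributions that are compared with each other share the same $c$, so each is specified by its function $g$. To cover quantiles as well, we prove the theorem for a general target $\theta_n(F)$, assuming $\PP_F(\theta_n(F)\in H_n\text{ for all }n)\ge1-\beta$ on $\FF$. We use two properties of the target.
\begin{enumerate}
\item[(T1)] If $g\le\bar g$ everywhere, then $\theta_n(F)\le\theta_n(\bar F)$.
\item[(T2)] Fix $D>0$. Suppose that, along a sequence $n\to\infty$, we have $h=n^{-\kappa/2+o(1)}$, $\tau\asymp h^{1/\rho}$ and
\[
\bar g(t)-g(t)\ge(h-Dt^\rho)_+-o(h)1\{t\le\tau\}\quad\text{uniformly in }t.
\]
Then $\theta_n(\bar F)-\theta_n(F)\ge(1-o(1))h$.
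\end{enumerate}
The tail index has both properties because $\xi=g(0+)$. We need one auxiliary lemma.

\begin{lemma}\label{lem:lr}
Let $h\to0$ along a sequence, with $\tau\asymp h^{1/\rho}$ and $\xi_h\to\xi>0$. Suppose that $g_0$ and $g_1$ agree on $(\tau,1]$ and equal $\xi_h+O(h)$ uniformly on $(0,\tau]$. Then $F_0$ and $F_1$ are equivalent for small $h$, and $\ell=\log(dF_0/dF_1)$ satisfies
\[
\EE_{F_0}\ell=O(h^{2+1/\rho}),\qquad\EE_{F_0}\ell^2=O(h^{2+1/\rho}).
\]
Suppose in addition that, for fixed $a$ and $D>0$ with $D\tau^\rho\ge h$, the two functions are, in either order,
\[
\xi_h+at^\rho+o(h)\qquad\text{and}\qquad\xi_h+at^\rho\pm(h-Dt^\rho)_++o(h)
\]
uniformly on $(0,\tau]$. Then $\EE_{F_0}\ell\sim K(h;\xi,D)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lr}]
The variable $V=1-F_0(Y)$ is uniform under $F_0$. Under $F_1$ it has distribution function $T(t)=1-F_1(Q_0(t))$. We have $T(t)=t$ for $t\ge\tau$, while for $t<\tau$,
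\[
\int_{T(t)}^\tau\frac{g_1(s)}sds=\int_t^\tau\frac{g_0(s)}sds.
\]
Thus $\log T$ is a bi-Lipschitz function of $\log t$. Its derivative is $1+\lambda(t)$ almost everywhere, where $\lambda(t)=g_0(t)/g_1(T(t))-1$ is $O(h)$ on $(0,\tau]$ and zero elsewhere. It follows that
\[
\ell=-\log T'(V)=\int_V^1\frac{\lambda(s)}sds-\log(1+\lambda(V)).
\]
Hence $|\ell|\le Ch(1+\log(\tau/V))1\{V\le\tau\}$, which gives $\EE_{F_0}\ell^2=O(h^2\tau)$. By Fubini's theorem,
\[
\EE_{F_0}\ell=\int_0^\tau\big(\lambda-\log(1+\lambda)\big)=\Big(\frac12+O(h)\Big)\int_0^\tau\lambda^2=O(h^2\tau).
\]
Finally, $T(t)/\tau=(t/\tau)^{1+O(h)}$ gives $\sup_{t\le\tau}|T(t)^\rho-t^\rho|=o(\tau^\rho)=o(h)$. Under the additional assumption we therefore have $|\lambda(t)|=(h-Dt^\rho)_+/\xi+o(h)$ uniformly on $(0,\tau]$. The last claim follows.
\end{proof}

By Pinsker's inequality, samples of size $n$ from the two distributions in Lemma \ref{lem:lr} are at total variation distance
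\begin{equation}\label{eq:tv}
O\big((nh^{2+1/\rho})^{1/2}\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: a recursive construction.} Let $c=1$ and $\phi_h(t)=(h-At^\rho)_+$, and start from $g_1\equiv\xi_0$. At stage $i$ we choose numbers $h_i>h_i'>0$ and a sample size $n_i$. We then choose $\sigma_i\in\{-1,0,1\}$ and set
\[
g_{i+1}=g_i+\sigma_i(\phi_{h_i}-\phi_{h_i'}).
\]
Here $h_1<\min\{A,\xi_0/2\}$ is as small as desired, and the choices will satisfy $h_{i+1}\le h_i'$ and
\begin{equation}\label{eq:sep}
h_i^{2+1/\rho}\max_{l<i}n_l\to0.
\end{equation}
Let $g=\lim_ig_i$, and let $F_i$ and $F$ correspond to $g_i$ and $g$. The function $g_i$ equals a constant $\xi_i$ on $\{At^\rho\le h_i\}$, and $\xi_i$ converges to the index $\xi$ of $F$. Telescoping gives
\begin{equation}\label{eq:sandwich}
|g-g_i|\le\phi_{h_i},\qquad|g-g_{i+1}|\le\phi_{h_i'}.
\end{equation}
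Let $F_i^\pm$ correspond to $g_i\pm\phi_{h_i}$, and let $\tilde F_i^\pm$ correspond to $g_i\pm(\phi_{h_i}-2\phi_{h_i'})$. All these functions are positive. They are $1$-Lipschitz functions of $At^\rho$, because the intervals $(h_i',h_i)$ are disjoint. So all these distributions belong to $\FF$.

Define the following events, none of which depends on $\sigma_i$ or on later choices:
\begin{align*}
\Omega_i&=\{\theta_{n_l}(F_i^+)\in H_{n_l}\text{ and }\theta_{n_l}(F_i^-)\in H_{n_l}\text{ for all }l<i\},\\
\MM_i^+&=\Omega_i\cap\{H_{n_i}\subset(-\infty,\theta_{n_i}(\tilde F_i^+))\},\\
\MM_i^-&=\Omega_i\cap\{H_{n_i}\subset(\theta_{n_i}(\tilde F_i^-),\infty)\}.
\end{align*}
Honesty at $F_i^+$ and $F_i^-$, together with \eqref{eq:tv} and \eqref{eq:sep}, gives $\PP_{F_i}(\Omega_i)\ge1-2\beta-o(1)$. With $\Gamma_i=\theta_{n_i}(\tilde F_i^+)-\theta_{n_i}(\tilde F_i^-)$, we obtain
\begin{equation}\label{eq:key}
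\PP_{F_i}(|H_{n_i}|\ge\Gamma_i)\ge1-2\beta-\PP_{F_i}(\MM_i^+)-\PP_{F_i}(\MM_i^-)-o(1).
\end{equation}

When $\sigma_i=\pm1$, write $\MM_i=\MM_i^\pm$. On $\Omega_i$, the interval $H_{n_l}$ contains $\theta_{n_l}(F)$ for every $l<i$, by (T1) and the first inequality in \eqref{eq:sandwich}. On $\MM_i$, the interval $H_{n_i}$ misses $\theta_{n_i}(F)$, by (T1) and the second inequality. The events $\MM_i$ are therefore disjoint, and
\begin{equation}\label{eq:disjoint}
\sum_{i:\,\sigma_i\ne0}\PP_F(\MM_i)\le1.
\end{equation}

\emph{Step 2: proof of (i).} Take $h_i=h_1/i!$ and $h_i'=h_{i+1}$, and put
\[
\varepsilon_i=\frac1{2+\#\{l<i:\sigma_l=0\}},\qquad n_i=\left\lceil\frac{(1-\varepsilon_i)\log(i+1)}{K(h_i;\xi_i,A)}\right\rceil.
\]
Then $n_i\asymp h_i^{-2-1/\rho}\log(i+1)$. Hence \eqref{eq:sep} holds, $h_i=n_i^{-\kappa/2+o(1)}$, and $\log\log n_i\sim\log i$. If one of $\MM_i^+$ and $\MM_i^-$ has $\PP_{F_i}$-probability at least $\varepsilon_i$, let $\sigma_i$ be the sign of such an event. Otherwise let $\sigma_i=0$.

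Suppose that $\sigma_i=0$ only finitely often. Then $\varepsilon_i$ is eventually a constant $\bar\varepsilon>0$. We have $g=g_i+\sigma_i\phi_{h_i}+o(h_i)$ on $\{At^\rho\le h_i\}$, and $g=g_i$ elsewhere. Let $\Lambda_i$ be the log-likelihood ratio of $F_i$ to $F$ for the first $n_i$ observations. By Lemma \ref{lem:lr}, under $F_i$ it has mean $(1-\bar\varepsilon+o(1))\log i$ and variance $O(\log i)$. So $\PP_{F_i}(\Lambda_i>\log i)\to0$. For large $i$, the event $\MM_i$ depends only on the first $n_i$ observations, and
\[
\PP_F(\MM_i)\ge\frac1i\,\PP_{F_i}\big(\MM_i\cap\{\Lambda_i\le\log i\}\big)\ge\frac{\bar\varepsilon}{2i}.
\]
This contradicts \eqref{eq:disjoint}.

Thus $\sigma_i=0$ infinitely often. It follows that $\varepsilon_i\to0$ and $h_i\sim r_{n_i}(\xi,A)$. Applying (T2) on each side of $F_i$ gives $\Gamma_i\ge(2-o(1))h_i$. Along the stages with $\sigma_i=0$, the right side of \eqref{eq:key} tends to $1-2\beta$. At these stages $F_i=F_{i+1}$, so by \eqref{eq:tv}--\eqref{eq:sandwich}, samples of size $n_i$ from $F_i$ and $F$ are at vanishing total variation distance. This proves (i).

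\emph{Step 3: proof of (iii).} Suppose that the claim fails for some $M$ and $\varepsilon$, among distributions with $c=1$ and $g$ within a given distance of $\xi_0$. Each $F_i$ has $\eta=0$ near zero. We can therefore choose $n_i$, as large as we wish, with
\[
\PP_{F_i}\big(|H_{n_i}|\ge Mn_i^{-\kappa/2}\big)<1-2\beta-\varepsilon.
\]
Put $h_i=2Mn_i^{-\kappa/2}$ and $h_i'=h_i/4$, with $n_i$ increasing fast enough for Step 1. Since $\phi_h-2\phi_{h/4}\ge\phi_{h/2}$, (T2) gives $\Gamma_i\ge(1-o(1))h_i\ge Mn_i^{-\kappa/2}$ for large $i$. Let $\sigma_i=\pm1$ select the more probable of $\MM_i^\pm$ under $F_i$. By \eqref{eq:key}, $\PP_{F_i}(\MM_i)\ge\varepsilon/3$ for large $i$.

By Lemma \ref{lem:lr}, the Kullback--Leibler divergence between samples of size $n_i$ from $F_i$ and from $F$ is at most a constant $C$. The data-processing inequality gives
\[
\PP_{F_i}(\MM_i)\log\frac1{\PP_F(\MM_i)}\le C+\log2.
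\]
So $\PP_F(\MM_i)$ is bounded away from zero for large $i$, which contradicts \eqref{eq:disjoint}.

\emph{Step 4: proof of (ii).} Let $F$ now be the distribution in (ii), with $A_0=\sup_tt^{-\rho}|\eta(t)|<A$, and put $D=A+|a|$. For small $h>0$, define $F^h$ by
\[
g^h(t)=\begin{cases}\max\{g(t),\,\xi+h-At^\rho\}&\text{if }a\ge0,\\ \min\{g(t),\,\xi-h+At^\rho\}&\text{if }a<0.\end{cases}
\]
Then $F^h\in\FF$, with index $\xi\pm h$. The difference $g^h-g$ vanishes beyond $\tau=(h/(A-A_0))^{1/\rho}$, and it equals $\pm(h-Dt^\rho)_++o(h)$ uniformly on $(0,\tau]$. So both parts of Lemma \ref{lem:lr} apply to $F$ and $F^h$. Taking $h=2\varepsilon n^{-\kappa/2}$, and using honesty at $F$ and $F^h$ with \eqref{eq:tv} and (T2), proves \eqref{eq:fixed}.

For \eqref{eq:path}, fix $\varepsilon\in(0,1)$ and put $n_i=i!$ and $h_i=(1-\varepsilon)r_{n_i}(\xi,D)$ for large $i$. Let $L_i$ be the likelihood ratio of $F^{h_i}$ to $F$ for the observations with indices in $(n_{i-1},n_i]$. Under $\PP_F$, the $L_i$ are independent with mean one. Let $\PP_i$ be the measure with density $L_i$ with respect to $\PP_F$, and let $\mathcal A_i=\{\theta_{n_i}(F^{h_i})\in H_{n_i}\}$. Since $n_{i-1}h_i^{2+1/\rho}=O(i^{-1}\log i)$, honesty and \eqref{eq:tv} give $\PP_i(\mathcal A_i)\ge1-\beta-o(1)$. By Lemma \ref{lem:lr} and Chebyshev's inequality,
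\[
\frac{\log L_i}{\log i}\to(1-\varepsilon)^{2+1/\rho}<1-\varepsilon\quad\text{in }\PP_i\text{-probability}.
\]

We now use a truncation familiar from multiscale testing \citep{ds01}. For $N<i\le2N$, put $L_i'=L_i1\{L_i\le N^{1-\varepsilon}\}$. As $N\to\infty$, $\EE_FL_i'=\PP_i(L_i\le N^{1-\varepsilon})\to1$ uniformly over these $i$. The average of the $L_i'$ has variance at most $N^{-\varepsilon}$. Hence the average of the $L_i$ tends to one in $L^1(\PP_F)$, and
\[
\PP_F\Big(\bigcup_{N<i\le2N}\mathcal A_i\Big)\ge\frac1N\sum_{N<i\le2N}\PP_i(\mathcal A_i)-o(1)\ge1-\beta-o(1).
\]
So infinitely many $\mathcal A_i$ occur with probability at least $1-\beta$. With probability at least $1-2\beta$, this happens and every $H_n$ also covers $\theta_n(F)$. On that event, (T2) gives $\limsup_n|H_n|/r_n(\xi,D)\ge1-\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

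We need two auxiliary lemmas. Put $\nu=2(\rho+1)/(2\rho+1)$.

\begin{lemma}\label{lem:block}
In the setting of Section \ref{sec:est}, $k\|w\|_2^2\to\nu$ and $\|w\|_\infty=O(1/k)$ as $k\to\infty$. For all $x,\varepsilon>0$ and $2\le k\le b$,
\begin{align}
\PP\big(|G|>\|w\|_2\sqrt{2x}+\|w\|_\infty x\big)&\le2e^{-x},\label{eq:G}\\
\PP\big(|(2\rho+1)(b/k)^\rho B-1|>\varepsilon\ \text{ or }\ U_k>2k/b\big)&\le C_\varepsilon/k,\label{eq:B}
\end{align}
where $C_\varepsilon$ depends only on $\varepsilon$ and $\rho$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Riemann sums give the claims about $w$, and also $\sum_iw_i(i/k)^\rho\to1/(2\rho+1)$. Inequality \eqref{eq:G} is the Chernoff bound obtained from $\log\EE e^{z(E_i-1)}\le z^2/(2(1-|z|))$ for $|z|<1$.

For \eqref{eq:B} we may assume that $k$ is large. We have $|\EE\,bU_i-i|\le1$ and $\mathrm{Var}(bU_i)\le i$. Fix $\gamma\in(0,1)$. Chebyshev's inequality at $O(1/\gamma)$ evenly spaced indices, together with monotonicity, gives $\max_{i\le k}|bU_i-i|\le\gamma k$ outside an event of probability $C_\gamma/k$. Outside another such event, $\sum_iw_iE_i$ and $\sum_iw_iE_i(i/k)^\rho$ are within $\gamma$ of their means. Finally,
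\[
\sum_iw_iE_iU_i^\rho\le B\le\sum_iw_iE_iU_{i+1}^\rho.
\]
Since $x^\rho$ is uniformly continuous on $[0,2]$, a small enough $\gamma$ gives \eqref{eq:B}.
\end{proof}

\begin{lemma}\label{lem:pilot}
Under Condition \ref{cond:reg}, $S=\sum_{j\ge1}2^{j\kappa/2}|\tilde\xi_j-\xi|$ is finite almost surely.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Let $k<m$ and $t=k/m$, and let $U_i$ now be the uniform order statistics of the first $m$ observations. Since $\eta$ is bounded, $|\eta(s)-as^\rho|\le Cs^{\rho+\delta}$ on all of $(0,1]$. With $V_i=U_i/U_{k+1}$, this gives
\[
\hat\xi^H(m,k)=\frac\xi k\sum_{i=1}^k\log\frac1{V_i}+\frac{aU_{k+1}^\rho}k\sum_{i=1}^k\frac{1-V_i^\rho}\rho+O(U_{k+1}^{\rho+\delta}).
\]
The $V_i$ are distributed as $k$ ordered independent uniforms. So the two averages are within $Ck^{-1/2}$ of $1$ and $1/(1+\rho)$ in $L^1$. For $\gamma>0$ and $u\in(0,1]$ we have $|u^\gamma-t^\gamma|\le\max\{1,\gamma\}|u/t-1|$, and $\EE|U_{k+1}/t-1|\le Ck^{-1/2}$. Therefore
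\[
\EE_F\Big|\hat\xi^H(m,k)-\xi-\frac{at^\rho}{1+\rho}\Big|\le C\big(k^{-1/2}+t^{\rho+\delta}\big).
\]
The term in $a$ cancels in $\tilde\xi_j$. Since $\tilde k_j/m_j\asymp j^52^{-j(1-\kappa)}$ and $\rho(1-\kappa)=\kappa/2$, for large $j$ we obtain
\[
2^{j\kappa/2}\,\EE_F|\tilde\xi_j-\xi|\le C\big(j^{-2}+j^{5(\rho+\delta)}2^{-j(1-\kappa)\delta}\big).
\]
The right side is summable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Step 1: coverage.} The sequence $m_j$ is nondecreasing, so $\alpha_j(\xi)$ is a function of the first $m_j$ observations. These are independent of every block used in octave $j$. Conditioning on them and taking a union bound, the probability that $\xi$ is ever rejected is at most
\[
\EE_F\sum_{j\ge1}\sum_{l\ge1}\frac{l\,\alpha_j(\xi)}{l^2(l+1)}=\EE_F\sum_{j\ge1}\alpha_j(\xi)\le\beta.
\]

\emph{Step 2: uniform bounds.} From now on $j=\lfloor\log_2n\rfloor$, so that $\log j\sim\log\log n$. We use only the tests of octave $j$ with $l\le\log j$. There are at most $(\log j)^2$ of them, and none is omitted when $j$ is large. For $x\ge1$,
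\begin{equation}\label{eq:psi}
\psi(x-1)-\psi(x)\ge\frac1{(e+x)\log^2(e+x)}\ge\frac1{(e+x)^2}.
\end{equation}
By the first term in \eqref{eq:budget}, these tests have level $\alpha\ge j^{-1-o(1)}$, uniformly in $\theta$. Since $k\ge2^{j\kappa}$, Lemma \ref{lem:block} gives, uniformly over these tests and over $\theta$,
\begin{equation}\label{eq:crit}
q(\alpha)\le(1+o(1))\sqrt{\frac{2\nu\log(4/\alpha)}k},\qquad v(\alpha)\le(1+o(1))\frac{(k/b)^\rho}{2\rho+1}.
\end{equation}
Apply the Borel--Cantelli lemma to \eqref{eq:B}, and to \eqref{eq:G} with $x=(1+\varepsilon)\log j$, for each rational $\varepsilon>0$. Almost surely, uniformly over the same tests,
\begin{equation}\label{eq:as}
|G|\le(1+o(1))\sqrt{\frac{2\nu\log j}k},\qquad B\sim\frac{(k/b)^\rho}{2\rho+1},\qquad U_k\to0.
\end{equation}
We work on this event and take $n$ large.

For $D>0$ and $r=r_n(\xi,D)$, we single out the \emph{test tuned to $D$}. It has
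\[
l=\left\lceil\frac{n(r/D)^{1/\rho}}{\lceil2^{j\kappa}\rceil}\right\rceil\asymp(\log j)^{1-\kappa},
\]
and the largest $s$ with $n(j,l,s)\le n$. Since $l\to\infty$, we have $b\sim n$ and $k\sim n(r/D)^{1/\rho}$. Substituting $\log j\sim nK(r;\xi,D)$ gives
\begin{equation}\label{eq:tuned}
\xi\sqrt{\frac{2\nu\log j}k}\sim\kappa r,\qquad\frac{D(k/b)^\rho}{2\rho+1}\sim(1-\kappa)r.
\end{equation}
Call $\theta$ a survivor if no test has rejected it by time $n$.

\emph{Step 3: proof of (i).} Use the test tuned to $A$. By \eqref{eq:crit} and \eqref{eq:tuned}, every survivor satisfies $|\hat\xi-\theta|\le\theta\bar q+\bar v$, where $\bar q$ and $\bar v$ do not depend on $\theta$, $\xi\bar q\sim\kappa r_n(\xi,A)$ and $\bar v\sim(1-\kappa)r_n(\xi,A)$. Hence
\[
H_n^*\subset\left[\frac{\hat\xi-\bar v}{1+\bar q},\ \frac{\hat\xi+\bar v}{1-\bar q}\right].
\]
By \eqref{eq:decomp} and \eqref{eq:as}, $\hat\xi\to\xi$. The length of the interval on the right is therefore $2(\hat\xi\bar q+\bar v)/(1-\bar q^2)\sim2r_n(\xi,A)$. This proves (i). It also shows that eventually $H_n^*\subset[0,2\xi]$.

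\emph{Step 4: proof of (iii).} Assume Condition \ref{cond:reg}, so that $S<\infty$ by Lemma \ref{lem:pilot}. Write $\theta=\xi+y2^{-j\kappa/2}$. The triangle inequality gives
\[
R_j(\theta)\le S+|y|\sum_{i\le j}2^{(i-j)\kappa/2}\le S+C|y|.
\]
If $|y|\ge S+1$, then $2^{j\kappa/2}|\theta-\tilde\xi_j|\ge1$, and so $R_j(\theta)-R_{j-1}(\theta)=1$. The second term in \eqref{eq:budget} and \eqref{eq:psi} then yield
\begin{equation}\label{eq:level}
\alpha_j(\theta)\ge\frac1{Cy^2}\qquad\text{whenever }|y|\ge S+1.
\end{equation}

Consider test $(j,1,0)$, for which both $k^{-1/2}$ and $(k/b)^\rho$ are of order $2^{-j\kappa/2}$. Put $Z_j=2^{j\kappa/2}(\hat\xi-\xi)$ for this test. By \eqref{eq:decomp} and Lemma \ref{lem:block}, $Z_j=O_{\PP_F}(1)$. By \eqref{eq:as}, $Z_j=O(\sqrt{\log j})$ almost surely. By \eqref{eq:crit}, \eqref{eq:level} and $\theta\le2\xi$, every survivor with $|y|\ge S+1$ satisfies
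\begin{equation}\label{eq:y}
|y-Z_j|\le C\sqrt{\log(2+|y|)}.
\end{equation}
All survivors therefore satisfy
\begin{equation}\label{eq:ybound}
|y|\le\max\{S+1,\ 2|Z_j|+C\}.
\end{equation}
The right side is bounded in probability, which proves (iii).

\emph{Step 5: proof of (ii).} If a survivor has $yZ_j\le0$, then $|y|\le|y-Z_j|$, and \eqref{eq:y} gives $|y|\le\max\{S+1,C\}$. So on at least one side of $\xi$, the interval $H_n^*$ extends no further than $O(n^{-\kappa/2})$. Put $D=A+|a|$ and $r=r_n(\xi,D)$. Since $n^{-\kappa/2}=o(r)$, it remains to show that $|\theta-\xi|\le(1+o(1))r$ uniformly over survivors with $|y|\ge S+1$.

Use the test tuned to $D$. By \eqref{eq:ybound}, these survivors have $y^2=O(\log j)$. By \eqref{eq:level}, they are tested at level $\alpha\ge(\log j)^{-5}$ for large $j$. Hence $q(\alpha)=o(r)$ by \eqref{eq:crit} and \eqref{eq:tuned}. Since $U_k\to0$, the supremum in \eqref{eq:decomp} tends to $|a|$. Combining \eqref{eq:decomp}, \eqref{eq:test} and \eqref{eq:crit}--\eqref{eq:tuned}, we obtain
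\begin{align*}
|\theta-\xi|&\le\xi|G|+(|a|+o(1))B+Av(\alpha)+2\xi q(\alpha)\\
&\le\kappa r+(1-\kappa)r+o(r).
\end{align*}
This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quantile}}

\begin{proof}
Write $Y_{n:n-k_n+1}=Q(W_n)$, where $W_n$ has the $\mathrm{Beta}(k_n,n-k_n+1)$ distribution. By Theorem \ref{thm:upper} and a union bound, with probability at least $1-\beta$ we have $\xi\in H_n^*$ and $W_n\in[u_n^-,u_n^+]$ for all $n$. For every $p$,
\[
\Big|\log\frac{Q(p)}{Q(W_n)}-\xi\log\frac{W_n}p\Big|=\Big|\int_p^{W_n}\frac{\eta(s)}sds\Big|\le\frac A\rho\max\{W_n,p\}^\rho.
\]
This proves the coverage statement.

Chernoff's bound for the binomial distribution gives
\[
u_n^\pm=n^{\kappa-1}\big(1+O(n^{-\kappa/2}\sqrt{\log n})\big).
\]
Under Condition \ref{cond:p}, $d_n\ge(\kappa-\kappa')\log n-O(1)$ and $\max\{u_n^+,p_n\}^\rho=O(n^{-\kappa/2})$. Almost surely $H_n^*\subset[0,2\xi]$ eventually, and then
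\[
\frac{|\log I_n^*(p_n)|}{d_n}\le|H_n^*|+O\left(\frac{n^{-\kappa/2}\sqrt{\log n}}{d_n}\right)=|H_n^*|+o(n^{-\kappa/2}).
\]
The three upper bounds now follow from Theorem \ref{thm:upper}.

For the lower bounds, apply the proof of Theorem \ref{thm:lower} to the intervals $d_n^{-1}\log I_n$ and the target
\[
\theta_n(F)=\frac{\log Q(p_n)}{d_n}=\frac1{d_n}\left(\log c+\int_{p_n}^1\frac{g(s)}sds\right).
\]
Property (T1) is immediate. For (T2), put $t_h=(h/D)^{1/\rho}$. Both $t_h$ and $\tau$ equal $n^{\kappa-1+o(1)}$, so Condition \ref{cond:p} gives $\log(t_h/p_n)\sim\log(\tau/p_n)\sim d_n\to\infty$. Therefore
\[
\int_{p_n}^1\frac{\bar g(s)-g(s)}sds\ge h\log\frac{t_h}{p_n}-\frac h\rho-o(h)\log\frac\tau{p_n}=(1-o(1))\,h\,d_n,
\]
which is (T2).
\end{proof}

\end{document}
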